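# How small can the links of a count relation be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A count relation links $m$ disjunctive blocks by requiring their levels, each in $\{0,\dots,L\}$, to add up to $n_0$. Anjum describes the convex hull of the admissible level profiles by an arc-flow network, the count chain, with $O(mn_0L)$ arcs. We ask how far this size can be reduced. With a single network, only a constant factor can be saved: if $m$ and $L$ exceed an absolute constant and $L\le n_0\le mL/2$, every uncapacitated source–sink network whose unit flows map linearly onto the hull has $\Omega(mn_0L)$ arcs, whatever the map. The bound persists when the network only has to give a sharp formulation instead of an ideal one. Several networks can do much better. The hull is cut out by the count equation and at most $L$ congruence relaxations with moduli $O(L^2\log L)$. This yields an exact formulation of size $O(mL^{7/2}\log L)$. For $n_0=\lfloor mL/2\rfloor$ and any fixed, sufficiently large $L$, the optimal size is therefore quadratic in the number of blocks for networks and linear for general formulations.

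Keywords: Extended formulation, Arc-flow formulation, Lower bound, Multiple-choice knapsack, Group relaxation, Ideal and sharp formulations

## 1. Introduction

A cardinality-indexed formulation has one variable for each resource and each level, that is, each number of items the resource may serve. When all items must be served, the levels add up to a known total. Anjum [1] shows that describing the convex hull of these level profiles makes the linked blocks ideal, provided that each block is exact at the levels in use. He describes the hull by the *count chain*, a network whose nodes record partial sums.

For $m$ blocks with levels $0,\dots,L$ and total $n_0$, the chain has $O(mn_0L)$ arcs. If the resources are about half full, this is the square of the number of level variables. Our question is: *can the same hull be described with fewer variables, and does it help to settle for a sharp formulation?* The answer depends on whether the description is one network or several.

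**Main result: no single network beats the chain.** A network has much more freedom than the chain uses. It may visit the blocks in different orders on different paths, represent a profile many times, and attach arbitrary real vectors to its arcs. Theorem 1 shows that, for large $m$ and $L$ and for $L\le n_0\le mL/2$, an uncapacitated source–sink network still needs $\Omega(mn_0L)$ arcs. Its image need not be integral, so the convex-order criterion of [1] brings no saving in this model (Corollary 1). Counting profiles cannot give the bound, because a much smaller network can carry half of them (Remark 1).

**A formulation of linear size.** The chain is large because its partial sums range over an interval that grows with $m$. Theorem 2 shows that residues suffice. The hull is the intersection of the count equation with at most $L$ congruence relaxations, whose moduli are $O(L^2\log L)$ and do not depend on $m$. The resulting formulation has size $O(mL^{7/2}\log L)$, and the construction extends to arbitrary integer coefficients. For half-full resources and large $L$, it is smaller than every single network once $m$ exceeds a constant times $L^{3/2}\log L$. Proposition 1 shows that, in this half-full case, linear growth in $m$ is optimal and the number of moduli cannot be reduced by much.

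**Relation to earlier work.** *Networks.* When the blocks are read in a fixed order, one per arc, optimality of the reduced chain is the usual state-minimality of decision diagrams [2]. The general model is that of Fiorini and Pashkovich [3], who prove exponential bounds for matching and travelling salesman polytopes. We use their reduction to nonnegative labels. The closest result we know for counting is Markov's tight bound for monotone threshold networks [4, Ch. 15], which concerns binary variables. Our proof uses a lemma of Linial and Radhakrishnan [5] on hyperplane covers of the cube. Related covering problems underlie the multilinear circuit bounds of [6]. The new step is to apply the lemma inside each residue class of the levels. This gives the tight dependence on $m$, $n_0$ and $L$ together, for arbitrary labels.

*Congruences and exchanges.* Group relaxations are due to Gomory [7]. Bell and Shapiro [8] close a Lagrangian duality gap by enlarging a group until it suits the objective. We give one family of polynomially small groups that suffices for every objective. Residue classes also govern the description of integer hulls in [9]. Our exchange argument draws on Steinitz-type proximity [10] and on the almost divisors used for dense subset sum [11]. Knapsack algorithms for small weights, including the multiple-choice case, are studied in [12, 13, 14]. An algorithm may inspect the objective before choosing its states, whereas a formulation is fixed in advance.

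## 2. Setting

We use the notation of [1]. Block $r\in\{1,\dots,m\}$ has levels $0,\dots,L_r$, and $L=\max_rL_r\ge2$. Its level variables $y_r=(y_{r,\ell})_\ell$ lie in the probability simplex $\Delta_r$. A *profile* $j$ assigns a level to each block, and $e_j\in\prod_r\Delta_r$ is its indicator vector.

A *count relation* is an equation $\sigma\cdot j=n_0$ with integer data and $\sigma\neq0$. The profiles that satisfy it form the set $\mathcal J$, assumed nonempty. Put $D=L\max_r|\sigma_r|$ and
$$
Y=\operatorname{conv}\{e_j:j\in\mathcal J\},\qquad
\mathcal P_{\rm lin}=\Big\{y\in\prod_r\Delta_r:\ \sum_r\sigma_r\sum_\ell \ell\,y_{r,\ell}=n_0\Big\}.
$$
The relation is *uniform* if $\sigma_r=1$ and $L_r=L$ for every $r$.

The *size* of an extended formulation is its number of inequalities. A *network* is a directed graph with a source, a distinct sink, and a real vector $z_a=(z_a(r,\ell))_{r,\ell}$ on every arc $a$, called its *label*. The network *represents* the set
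$$
\Big\{\sum_a\phi_az_a:\ \phi\ge0\text{ is a unit flow from source to sink}\Big\}.
$$
There are no capacities or side constraints, so its size is its number of arcs. The label of a walk is the sum of the labels of its arcs.

The count chain has a node for each $k$ and each partial sum $\sum_{r\le k}\sigma_rj_r$. An arc that selects level $\ell$ of block $r$ is labelled by the unit vector of $y_{r,\ell}$. The chain represents $Y$ with $O(m^2DL)$ arcs, and with $O(mn_0L)$ arcs for a uniform relation with $n_0\ge1$ [1, Sec. 5.2].

## 3. Single networks: optimality of the count chain

We first show that every node of a network remembers a linear function of the profile, even if the labels are fractional.

**Lemma 1.** *Let the relation be uniform with $L\le n_0\le mL/2$, and let a network represent a set $\mathcal P$ with $Y\subseteq\mathcal P\subseteq\mathcal P_{\rm lin}$. After deleting useless arcs and changing the labels, the following holds. The labels are nonnegative. Every node $v$ has a vector $\theta(v)\in\mathbb R^m_{\ge0}$ and a number $s(v)$, with $\theta=0$ at the source and $\theta=\mathbf 1$ at the sink. Every $j\in\mathcal J$ has a source–sink path $W_j$ such that each arc $a=(u,v)$ of $W_j$ satisfies*

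*(a) $z_a(r,j_r)=\theta_r(v)-\theta_r(u)$, and $z_a(r,\ell)=0$ for $\ell\ne j_r$;*

*(b) $\theta(u)\cdot j=s(u)$.*

*Proof.* Delete all nodes and arcs that lie on no source–sink walk. Since $\mathcal P$ is bounded, every directed cycle has label zero. Since $e_j$ is a vertex of $\mathcal P$, flow decomposition gives a source–sink path $W_j$ with label $e_j$.

Let $p(v)$ be the coordinatewise minimum of the labels of all walks from the source to $v$. It is zero at the source. It is also zero at the sink, because $\mathcal P$ is nonnegative and each block takes both levels $0$ and $L$ in profiles of $\mathcal J$. Replace the label of $a=(u,v)$ by $z_a+p(u)-p(v)\ge0$. Source–sink walks keep their labels.

Suppose a linear function is constant on $\mathcal P$. Then it takes the same value on the labels of all walks from the source to $v$, as one sees by appending a fixed walk from $v$ to the sink. Let $\theta_r(v)$ be this value for $\sum_\ell y_{r,\ell}$, and let $s(v)$ be this value for $\sum_{r,\ell}\ell y_{r,\ell}$.

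The labels on $W_j$ are nonnegative and add up to $e_j$, which gives (a). The part of $W_j$ before $u$ therefore has mass $\theta_r(u)$ in coordinate $(r,j_r)$ and none elsewhere in block $r$. This gives (b). □

The next lemma is from [5]. We include its short proof.

**Lemma 2.** *Suppose the zero sets of $k$ affine functions cover $\{-1,1\}^n$, and each function depends on at least $b\ge1$ variables. Then $k>b/2$.*

*Proof.* We may assume that the cover $f_1,\dots,f_k$ is minimal. Take a point covered only by $f_1$. Let $S$ be the set of variables with a nonzero coefficient $\alpha_i$ in $f_1$, and fix all other variables as at that point. On $\{-1,1\}^S$, the function $Q=f_2\cdots f_k$ is nonzero, has multilinear degree $d\le k-1$, and satisfies $f_1Q=0$.

Write $Q=\sum_UQ_Ux^U$ and $Q'_U=Q_U/\prod_{i\in U}\alpha_i$. The coefficients of degree $d+1$ in $f_1Q$ vanish, so
$$
\sum_{i\in T}Q'_{T\setminus\{i\}}=0\qquad(T\subseteq S,\ |T|=d+1).
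$$
If $|S|\ge2d+1$, the inclusion matrix with rows indexed by $(d+1)$-subsets and columns by $d$-subsets has full column rank [15]. All coefficients of $Q$ of degree $d$ would then vanish. Hence $b\le|S|\le2d<2k$. □

**Theorem 1.** *There are absolute constants $C,\gamma>0$ with the following property. Let the relation be uniform, with $m,L\ge C$ and $L\le n_0\le mL/2$. Every network that represents a set $\mathcal P$ with $Y\subseteq\mathcal P\subseteq\mathcal P_{\rm lin}$ has at least $\gamma\,mn_0L$ arcs.*

*Proof.* Let $h_0$ be a sufficiently large absolute multiple of $16$. Put $C=8h_0$, $\varepsilon=10^{-3}$ and
$$
h=h_0\Big\lceil\frac{4n_0}{3Lh_0}\Big\rceil,\qquad g=\Big\lfloor\frac L{4h_0}\Big\rfloor .
$$
Then $h_0\le h\le 2m/3+h_0\le m$ and $2\le g\le L/8$. Also $4n_0/(3L)\le h\le2h_0n_0/L$, so
$$
2gh\le n_0\le h(L-2g). \tag{1}
$$

Apply Lemma 1. Let $F_a$ be the set of blocks $r$ with $z_a(r,\ell)>0$ for some $\ell\ge1$, and put $t_a=|F_a|$. Fix a set $H$ of $h$ blocks. Let $\mathcal J_H$ consist of the profiles in $\mathcal J$ that are positive exactly on $H$. Let $E_H$ consist of the arcs with $t_a\ge1$ that lie on some $W_j$ with $j\in\mathcal J_H$. Each such arc has $F_a\subseteq H$. We claim that
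$$
|E_H|\ge\varepsilon h^2g^2. \tag{2}
$$
Suppose not.

*Step 1: cuts.* Let $n(v)$ be the number of $r\in H$ with $\theta_r(v)>0$. An arc $a=(u,v)$ *crosses* an integer $\lambda$ if $n(u)<\lambda\le n(v)$. Along $W_j$, for $j\in\mathcal J_H$, the value of $n$ rises from $0$ to $h$. By Lemma 1(a), it rises by at most $t_a$ on arc $a$. Thus $W_j$ crosses each of the $h/4$ integers in $(h/4,h/2]$ on an arc of $E_H$, and an arc $a\in E_H$ crosses at most $t_a$ of them.

Call $a\in E_H$ *long* if $t_a>h/8$. Call it *central* if it is not long and crosses one of these integers. A central arc $a=(u,v)$ satisfies
$$
h/8<n(u)<h/2. \tag{3}
$$
On $H\setminus F_a$, the vectors $\theta(u)$ and $\theta(v)$ agree. There they have at least $n(v)-t_a>0$ positive entries and at least $h-n(u)-t_a>0$ zero entries. Consequently the $t_a+2$ linear forms
$$
j_r\ \ (r\in F_a),\qquad \sum_{r\in H}j_r,\qquad \sum_{r\in H}\theta_r(u)j_r
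$$
are independent on $\mathbb R^H$. By Lemma 1 and the count relation, each is constant over the profiles $j\in\mathcal J_H$ whose path contains $a$.

*Step 2: residue classes.* Consider the $g^{h-1}$ classes of $\mathbb Z^H$ modulo $g$ whose coordinate sum is congruent to $n_0$. A class *uses* an arc if the arc lies on $W_j$ for some $j\in\mathcal J_H$ in that class.

The integer points of an affine subspace of dimension $d$, if there are any, form a coset of a lattice of rank at most $d$. They therefore meet at most $g^d$ classes. By Step 1, a uniformly random class uses a given central arc with probability at most $g^{-t_a-1}$. A long arc fixes more than $h/8$ coordinates, so it is used with probability at most $g^{1-h/8}$.

The expected number of long arcs used is at most $\varepsilon h^2g^{3-h/8}$, which is below $1/2$ because $g\ge2$ and $h\ge h_0$. Since $t\le g^{t-1}$ for all integers $t\ge1$, the expected sum of $t_a$ over the central arcs used is at most $|E_H|g^{-2}<\varepsilon h^2$. By Markov's inequality, some class uses no long arc and has this sum at most $2\varepsilon h^2$. Fix that class.

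Some $\lambda\in(h/4,h/2]$ is crossed by at most $8\varepsilon h$ of the arcs that the class uses. Hence its profiles in $\mathcal J_H$ are covered by at most $8\varepsilon h$ hyperplanes
$$
\theta(u)\cdot j=s(u), \tag{4}
$$
each satisfying (3).

*Step 3: a cube inside the class.* The class contains a profile $j^0\in\mathcal J_H$ with $g<j^0_r\le L-g$ on $H$. To find it, start from the representatives in $(g,2g]$, whose sum is at most $n_0$ by (1). While the sum is below $n_0$, some coordinate is below $L-2g$, again by (1), and we increase it by $g$.

Choose a uniformly random perfect matching $\{p_i,q_i\}_{i=1}^{h/2}$ of $H$. For one hyperplane (4), let $N=\{r\in H:\theta_r(u)>0\}$. Reveal, $h/16$ times in succession, the partner of a still unmatched element of $N$. This is possible by (3). Each partner lies outside $N$ with conditional probability at least $(h/2-h/16)/h=7/16$.

Since $7/256>1/50$, Hoeffding's inequality [16] shows that, with probability $1-e^{-\Omega(h)}$, at least $h/50$ pairs have exactly one end in $N$. There are fewer than $h$ hyperplanes, so for large $h_0$ one matching has this property for all of them.

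For $x\in\{-1,1\}^{h/2}$, define a profile by
$$
j_{p_i}=j^0_{p_i}+gx_i,\qquad j_{q_i}=j^0_{q_i}-gx_i,
$$
with level $0$ outside $H$. All these profiles lie in $\mathcal J_H$ and in our class. The hyperplanes (4) therefore cover the cube of all $x$, and each depends on at least $h/50$ variables. Lemma 2 requires more than $h/100$ hyperplanes, whereas $8\varepsilon h<h/100$. This proves (2).

*Step 4: averaging.* Choose $H$ uniformly among the $h$-sets of blocks. An arc belongs to $E_H$ only if $\emptyset\ne F_a\subseteq H$, which has probability at most $h/m$. By (2), there are at least $\varepsilon mhg^2$ arcs. Finally, $h\ge n_0/L$ and $g\ge L/(8h_0)$. □

The hypothesis allows any set between $Y$ and $\mathcal P_{\rm lin}$. A single network thus pays the full price of the chain as soon as it contains every admissible profile and enforces the constraints of $\mathcal P_{\rm lin}$.

**Remark 1** (Half of the profiles are cheaper). Fix a profile of a uniform relation and order the blocks at random. With probability at least $1/2$, all partial sums stay within $O(L\sqrt{m\log m})$ of their means [16]. Such concentration is used in knapsack algorithms [17]. Hence, for any distribution on $\mathcal J$, some truncated chain with $O(m^{3/2}L^2\sqrt{\log m})$ arcs carries half of its mass. The order $m^2L^2$ at $n_0=\lfloor mL/2\rfloor$ is the cost of missing no profile.

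## 4. Linear size: congruences in place of partial sums

We return to arbitrary integer coefficients. For a positive integer $M$, define the *congruence relaxation*
$$
Y_M=\operatorname{conv}\{e_j:\ \sigma\cdot j\equiv n_0 \pmod M\}.
$$
It is represented by a *cyclic chain*, which stores partial sums modulo $M$. Put
$$
K=10D^2\big(\lfloor\log_2D\rfloor+2\big).
$$
The following lemma says that one congruence and one Lagrange multiplier certify any optimum.

**Lemma 3.** *Let $f$ be a cost vector on the level variables, and let $j^*$ minimize $f\cdot e_j$ over $\mathcal J$. There are $\tau\in\mathbb R$ and an integer $1\le g\le D$ such that*
$$
f\cdot e_j-f\cdot e_{j^*}\ge\tau(\sigma\cdot j-n_0) \tag{5}
$$
*whenever $\sigma\cdot j-n_0$ is zero, or is a multiple of $g$ with absolute value at least $10K$.*

*Proof.* A *move* changes one block $r$ from $j_r^*$ to another level $\ell$. Its *step* is $d=\sigma_r(\ell-j^*_r)\in[-D,D]$, and its *cost* is $c=f_{r,\ell}-f_{r,j^*_r}$. A set $X$ of moves is *compatible* if its blocks are distinct. Write $d(X)$ and $c(X)$ for its total step and cost, and $\|X\|$ for the sum of its absolute steps. Profiles correspond to compatible sets, and optimality of $j^*$ says that
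$$
X\text{ compatible and }d(X)=0\quad\Longrightarrow\quad c(X)\ge0. \tag{6}
$$

If no compatible set has total step at least $K$, then $g=1$ and any sufficiently large $\tau$ satisfy the lemma. If none has total step at most $-K$, take $\tau$ sufficiently negative. Assume from now on that both kinds exist.

*Step 1: the multiplier.* Let $\tau^+$ be the least number for which some compatible set $P^+$ of moves with $d>0$ and $c\le\tau^+d$ has total step at least $K$. Let $\tau^-$ be the largest number for which some compatible set $P^-$ of moves with $d<0$ and $c\le\tau^-d$ has total step at most $-K$. Choose both sets inclusion-minimal, so that $K\le\|P^\pm\|<K+D$. They may share blocks.

Put $\tau=(\tau^++\tau^-)/2$ and $\delta=(\tau^+-\tau^-)/2$, and subtract $\tau d$ from the cost of every move. This preserves (6) and turns (5) into $c(X)\ge0$. Every move of $P=P^+\cup P^-$ now has $c\le\delta|d|$.

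Call a move *exceptional* if $c<\delta|d|$. By (6), no move of step zero is exceptional. By the extremal choice of $\tau^\pm$,
$$
\text{the exceptional moves of a compatible set have total absolute step below }2K. \tag{7}
$$

We also have $\delta\ge0$. Pick $2D$ moves in distinct blocks, from $P^+$ when the current total step is at most zero and from $P^-$ otherwise. This is possible because each set has at least $K/D>2D$ moves. The $2D+1$ partial sums lie in $(-D,D]$, so two coincide. The moves between them form a nonempty set $X$ with $0\le c(X)\le\delta\|X\|$, by (6).

*Step 2: the divisor.* Give each block a weight $\omega\le2D$, the total absolute step of its moves in $P$. The weights add up to at most $2K+2D$. Call a set $U$ of blocks *light* if $\omega(U)\le10D^2$. For light $U$, let $g_U$ be the greatest common divisor of the steps of the moves of $P$ in blocks outside $U$. Let $g$ be the least common multiple of all $g_U$.

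To see that $g\le D$, put $t=\lfloor\log_2D\rfloor+1$. Since $10D^2t<K$, any $t$ light sets miss some block of $P^+$. The step of its move is a common multiple of their numbers $g_U$, and it is at most $D$. Now select light sets one at a time, as long as the least common multiple increases. It at least doubles each time and $2^t>D$, so fewer than $t$ sets are selected. The final value is $g$, and hence $g\le D$.

*Step 3: repairing a small set.* For a compatible set $B$, let $w(B)$ be $\|B\|$ plus the weight of its blocks. We show that
$$
g\mid d(B)\ \text{ and }\ w(B)\le6D^2\quad\Longrightarrow\quad c(B)\ge-\delta\big(\|B\|+2D^2\big). \tag{8}
$$

Start with $R=\{0\}$ and with $U$ equal to the set of blocks of $B$. Suppose a move of $P$ in a block outside $U$ has a step $d$ with $(R+d)\cap[-D,D]\not\subseteq R$. Then *reserve* this move, add its block to $U$, and add $(R+d)\cap[-D,D]$ to $R$. Repeat until no such move remains.

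At most $2D$ moves are reserved, and each element of $R$ is the total step of a subset of them. The final $U$ has weight at most $6D^2+4D^2$, so it is light. Outside $U$, each of $P^+$ and $P^-$ retains total absolute step at least $10D^2$.

The set $R$ contains every multiple $x$ of $g_U$ in $[-D,D]$. Indeed, the steps of $P$ outside $U$ have both signs, so $x$ is a sum of such steps, with repetitions allowed. Order the summands as follows. While both signs remain, take a positive one if the partial sum is at most zero, and a negative one otherwise. After that, the partial sums move monotonically to $x$. All of them lie in $[-D,D]$, so the stopping rule puts all of them in $R$.

The number $-d(B)$ is a multiple of $g_U$. Select moves of $P$ outside $U$ whose steps have its sign, until the remainder has absolute value at most $D$. Their total absolute step is at most $\|B\|$. The remainder lies in $R$ and can be supplied by reserved moves, of total absolute step at most $2D^2$. Together with $B$, these moves form a compatible set of total step zero. Now (6) gives (8).

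*Step 4: an arbitrary set.* Let $X$ be compatible, with $g\mid d(X)$ and $|d(X)|\ge10K$. Recall that any $g$ integers contain a nonempty subcollection whose sum is divisible by $g$.

Let $X_0\subseteq X$ be a maximal set of nonexceptional moves with $g\mid d(X_0)$, and put $X_1=X\setminus X_0$. Then $X_1$ has fewer than $g$ nonexceptional moves. By (7),
$$
\|X_1\|\le2K+D^2\le3K,\qquad w(X_1)\le4K+D^2+2D\le5K.
$$

Since $g\mid d(X_1)$, we can partition $X_1$ into sets of at most $g$ moves, each with total step divisible by $g$. Each set has $w\le3D^2$. Merge them greedily into batches with $w\le6D^2$, all but at most one having $w\ge3D^2$. There are at most $5K/(3D^2)+1\le2K/D^2$ batches. Summing (8) over them gives $c(X_1)\ge-7\delta K$.

On the other hand, $c(X_0)\ge\delta\|X_0\|\ge\delta(10K-3K)$. Hence $c(X)\ge0$. □

**Theorem 2.** *Consider any count relation.*

*(a) Let $\mathcal M$ be a set of integers, each at least $10K$, such that each of $1,\dots,D$ divides some member. Then*
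$$
Y=\mathcal P_{\rm lin}\cap\bigcap_{M\in\mathcal M}Y_M. \tag{9}
$$
*In particular, at most $D$ moduli of size $O(D^2\log D)$ suffice.*

*(b) The hull $Y$ has an explicit extended formulation of size $O(mD^3L^{1/2}\log D)$. If all $|\sigma_r|\le1$, this is $O(mL^{7/2}\log L)$.*

*Proof.* (a) Clearly $Y$ is contained in the right-hand side. Conversely, let $y$ lie in the right-hand side and let $f$ be any cost vector. Take $j^*$, $\tau$ and $g$ from Lemma 3, and choose $M\in\mathcal M$ divisible by $g$. Inequality (5) holds at every vertex of $Y_M$. Averaging it over a representation of $y$ and using $y\in\mathcal P_{\rm lin}$ gives $f\cdot y\ge f\cdot e_{j^*}$. Thus no linear function separates $y$ from $Y$. For the last statement, take $\mathcal M=\{g\lceil10K/g\rceil:1\le g\le D\}$.

(b) We let the cyclic chains share their lower layers. Put $k=\lceil D^2L^{-1/2}\log_2D\rceil$. If $m<k$, the ordinary chain has size $O(mkDL)$, as required. Otherwise split the blocks into $\lceil m/k\rceil$ groups of at most $k$ blocks, and impose the following constraints.

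- Each group has an ordinary chain whose unit flow may end at any sum. This flow determines the level variables of the group.
- Each $M\in\mathcal M$ has a cyclic chain with one stage per group, carrying a unit flow from residue $0$ to residue $n_0$. At every stage there is an arc from each residue to each residue.
- For every modulus, group and residue $b$, the flow on the arcs of that stage that add $b$ equals the flow of the group's chain that ends at sums congruent to $b$.
- The level variables satisfy the equation of $\mathcal P_{\rm lin}$.

Every $j\in\mathcal J$ gives a solution. Conversely, take a solution and fix $M$. Draw a random path from a decomposition of the cyclic flow. Then draw a path in each group from a decomposition of its flow, conditioned on the residue just selected for that group. The resulting profile satisfies the congruence and has marginals $y$. Hence $y\in Y_M$, and (a) gives $y\in Y$.

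A group contributes $O(k^2DL)$ arcs to its own chain and $O(D^5\log^2D)=O(k^2DL)$ arcs to the cyclic chains. The only inequalities are nonnegativity of the flows, so the size is $O(mkDL)=O(mD^3L^{1/2}\log D)$. □

Theorem 1 does not apply to this formulation, because it ties several flows together by side equations. Each cyclic chain admits profiles with the wrong total, and exactness comes from the intersection.

## 5. Consequences: sharp links, covering relations and moduli

### 5.1. Ideal and sharp links

Attach the level variables to the cardinality-indexed blocks of [1]. A level is *locally exact* if its polytope of item vectors is integral. The linked formulation is *ideal* if its relaxation equals its integer hull. It is *sharp* if the two have the same projection onto the variables aggregated over levels.

**Corollary 1.** *(a) If every level used by a profile of $\mathcal J$ is locally exact, the links of Theorem 2(b) give an ideal formulation.*

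*(b) Under the conditions of Theorem 1 on the relation, suppose a network represents links $\mathcal P\subseteq\prod_r\Delta_r$ with profile set $\mathcal J$. If the linked formulation is sharp, the network has at least $\gamma mn_0L$ arcs.*

*Proof.* (a) By [1, Thm. 1(d)], integral links and local exactness of the occurring levels imply ideality. (b) By [1, Thm. 2(a)], sharpness implies that each $y\in\mathcal P$ is, block by block, a mean-preserving spread of a point of $Y$. Thus $Y\subseteq\mathcal P\subseteq\mathcal P_{\rm lin}$, and Theorem 1 applies. □

### 5.2. Covering relations

The network design application of [1] leads to the inequality $\sum_rj_r\ge n_0$. Let $Y^{\ge}$ be its profile hull, with all $L_r=L$.

**Corollary 2.** *For $0\le n_0\le mL$, the hull $Y^\ge$ has a formulation of size $O(mL^{7/2}\log L)$. If $m,L\ge C$ and $L\le n_0\le mL/2$, every network that represents it has at least $\gamma mn_0L$ arcs.*

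*Proof.* For the upper bound, add $m$ slack blocks with coefficient $-1$ and levels $0,\dots,L$. Apply Theorem 2(b) and project them out.

For the lower bound, give arc $a$ the length $\sum_{r,\ell}\ell z_a(r,\ell)$. Keep only the arcs that lie on shortest source–sink walks. The remaining network represents the face of $Y^\ge$ on which the total is $n_0$. This face is $Y$, so Theorem 1 applies. □

### 5.3. Limits of the construction

**Proposition 1.** *Let the relation be uniform, with $m\ge4$ and $n_0=\lfloor mL/2\rfloor$.*

*(a) Every extended formulation of $Y$ has size at least $\lfloor m/2\rfloor L$.*

*(b) If (9) holds for a set of moduli that are all at most $m/2-1$, then every prime $p<L$ divides one of them.*

*Proof.* (a) Arbitrary levels on $\lfloor m/2\rfloor$ blocks extend to a profile of $\mathcal J$. Hence $\dim Y\ge\lfloor m/2\rfloor L$, and the dimension of a polytope is a lower bound on the size of its formulations.

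(b) Suppose that $p$ divides no modulus. Choose integers $b_r\in[0,L-p]$ whose sum $b$ is $\lfloor m(L-p)/2\rfloor$ or one more, with $b\not\equiv n_0\pmod p$. Then $t=(n_0-b)/p$ is not an integer, and $|t-m/2|<1$.

Give every block mass $t/m$ at level $b_r+p$ and the remaining mass at $b_r$. This point $y$ lies in $\mathcal P_{\rm lin}$. It is not in $Y$, because every profile in its support has sum congruent to $b$ modulo $p$.

For each modulus $M$, there is an integer $t_1$ with $b+pt_1\equiv n_0\pmod M$ and $0\le t_1<t<t_1+M\le m$. Put a uniformly random set of $t_1$ blocks, or of $t_1+M$ blocks, at their upper levels and the rest at their lower levels. Both distributions give points of $Y_M$, and $y$ is a convex combination of the two. So (9) fails. □

The product of the primes below $L$ is $2^{\Omega(L)}$. In the range of (b), a single modulus must therefore be exponential in $L$. Polynomially bounded moduli must number $\Omega(L/\log L)$, against the at most $L$ used in Theorem 2.

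## 6. Conclusion

In the range of Theorem 1, the count chain has optimal size up to a constant factor among uncapacitated source–sink networks, for ideal and for sharp links alike. Its quadratic growth in the number of blocks is nevertheless avoidable: congruence relaxations describe the same hull with linear growth in $m$ and polynomial dependence on $L$.

We do not determine the best dependence on $L$ for general formulations. For half-full resources and $m\to\infty$, our bounds on the size per block are $\Omega(L)$ and $O(L^{7/2}\log L)$. We also leave open whether Theorem 1 extends to the hypergraph flows of tree-shaped dynamic programs [18], and whether Theorem 2 extends, with polynomially bounded moduli, to a fixed number of simultaneous count relations.
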